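\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\avg}{avg}

\title{The Price of Independent Hidden Layers in Three Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Wang and Fung describe a trained three-layer network by two independent weight distributions, one for each hidden layer. We determine how much such a description can achieve at finite width when both distributions are chosen optimally. Our target is an average of $K$ oscillating functions of quadratic features on $\R^d$, with frequency $\lambda$. An ordinary network computes it exactly with $d+K$ neurons. With independent layers and exchangeable polynomial first-layer neurons, we show that width $\lambda^{2(K-1)}$ is necessary and sufficient, up to a factor $d^{O(K)}$. Below this width the best risk follows a staircase, gaining one feature each time the width grows by $\lambda^2$. Independence can therefore raise the size of a network from polynomial to exponential, and it makes the worst-case risk decay only logarithmically in the width. The lower bound rests on a new inverse theorem for randomly permuted sums of vectors.
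\end{abstract}

\tableofcontents

\section{Introduction}

Mean field theory summarizes a wide two-layer network by the distribution of one neuron \cite{MMN}. With two hidden layers, one must also say how the layers are coupled. Luo, Wang and Fung \cite{LWF} propose the simplest coupling. They describe stochastic gradient descent (SGD) by one marginal distribution per layer, state that the layers are asymptotically independent, and bound the risk gap due to a second layer of width $N_2$ by $O(1/N_2)$. Other descriptions retain a dependence between layers (\cite{AOY}, \cite{PN}, \cite{GMRM}), but do not quantify what would be lost without it.

This paper finds the limit of all descriptions by independent layers, whatever dynamics produces the marginals. The law of large numbers suggests that an independent second layer sees just one feature, the average of the first-layer neurons. One feature is enough for the depth separations of \cite{ES} and \cite{Dan}, and for the mean field learning result of \cite{RZG}, which asks about targets that need more. We show that the correct number of features is logarithmic in the width. For our target with $K$ features and frequency $\lambda$, the smallest normalized risk at first-layer width $N_1\le\lambda^\alpha$ tends to
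\begin{align}\label{stair}
1-\frac{\lceil\alpha/2\rceil}{K},\qquad 0<\alpha<2K,\quad \alpha\notin2\mathbb{Z}.
\end{align}
The precise statements are Theorem \ref{main} and Corollary \ref{corstair}. The lower bound allows polynomial first-layer activations, any bounded second-layer activations, any $N_2$, and hidden weights of any size. Variants cover ReLU second layers and $\tanh$ first layers.

To our knowledge, neither bound in (\ref{stair}) was known. Depth separations, including the recent \cite{Saf}, compare different depths, while we compare two couplings of one architecture. Random feature lower bounds such as \cite{YS} fix the distribution of the features before the target is chosen, while both of our marginals may be tailored to the target. Targets with several quadratic features are learned in \cite{FWNL} by training the middle layer against the first, so that the layers are dependent.

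Section 2 defines the networks and the target. Section 3 contains the construction, the inverse theorem and the lower bounds. Section 4 draws consequences for approximation rates and SGD, and describes the scope of the results.

\section{Neural networks and independent layers}

We consider random three-layer networks
\begin{align}\label{net}
\hat y(x)=\frac1{N_2}\sum_{j=1}^{N_2}g_j(S_j(x)),\qquad S_j=\sum_{i=1}^{N_1}W_{ji}z_i,\qquad z_i(x)=p_i(\langle u_i,x\rangle),
\end{align}
with deterministic widths, $x,u_i\in\R^d$ and $p_i,g_j:\R\to\R$. For the usual units, $p_i$ and $g_j$ have the form $t\mapsto a\sigma(t+b)$. We write $\theta=(p_i,u_i)_{i\le N_1}$ for the first hidden layer and $W_j=(W_{ji})_{i\le N_1}$ for the incoming weights of the $j$th unit in the second.

\begin{assump}\label{indep}
The neurons $(p_i,u_i)_{i\le N_1}$ are exchangeable, and each $W_j$ is independent of $\theta$.
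\end{assump}

Exchangeability holds for i.i.d.\ neurons. It also holds at every step of SGD from an i.i.d.\ initialization, since the updates commute with relabeling the neurons. The assumption does not restrict the $g_j$, so output weights and second-layer biases may depend on all other parameters.

For the target, let $d=Kn$, split $x$ into blocks $x^{(1)},\dots,x^{(K)}\in\R^n$, and let $x$ have the standard Gaussian law $\gamma$. The label is
\begin{align}\label{target}
f(x)=\frac1K\sum_{k=1}^K\cos(\lambda h_k(x)),\qquad h_k(x)=\tfrac12|x^{(k)}|^2.
\end{align}
We put $\xi_k(x)=\nabla h_k(x)$, which is $x$ with all blocks but the $k$th set to zero. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the $L^2(\gamma)$ norm. The normalized risk is
\begin{align}
\Risk=2K\,\E\|f-\hat y\|^2,
\end{align}
where the expectation is over the network. The predictor $\hat y=0$ has $\Risk\approx1$. A network with $d$ square units and $K$ cosine units has $\Risk=0$, and it becomes exchangeable if we shuffle its first-layer neurons together with their outgoing weights. Any loss under Assumption \ref{indep} is thus caused by independence.

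Throughout, $C$ and $c$ are positive absolute constants that may change between lines.

\section{Theoretical Work}

\subsection{Theoretical Framework}

\subsubsection{Reading Several Features from a Shuffled Layer}

We begin by showing that independent layers can carry many features. The neurons of each feature are made rarer and larger than those of the previous one, and a second-layer unit selects a feature by how many neurons it adds up. The same device underlies Doeblin's universal laws \cite[Section XVII.9]{Fel} and the subsampling method of \cite{IW}.

\begin{proposition}\label{upper}
For $k\le m$, let $H_k=\frac1n\sum_{l\le n}z_{kl}$, where the $z_{kl}$ are any first-layer units with $\|z_{kl}\|\le1$. Let $g_k:\R\to[-1,1]$ be $\Lambda$-Lipschitz, $\Lambda\ge1$. Let $0<\epsilon\le1/2$ and $Q=\lceil\Lambda^2/\epsilon^2\rceil$. There is an exchangeable first layer of $N_1\le2nQ^{m-1}$ multiples of the $z_{kl}$, and a deterministic $W$, such that
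\begin{align*}
\E\|g_k(S_k)-g_k(H_k)\|^2\le24\epsilon\qquad\text{for all }k\le m.
\end{align*}
\end{proposition}

\begin{proof}
Let class $k$ consist of $Q^{m-k}$ copies of each unit $Q^{2(k-m)}z_{kl}$, $l\le n$. Let $z_1,\dots,z_{N_1}$ list the members of all classes in uniformly random order. Then $nQ^{m-1}\le N_1\le2nQ^{m-1}$, and class $k$ has frequency $\rho_k=nQ^{m-k}/N_1\in[Q^{1-k}/2,Q^{1-k}]$. Put $n_k=\lceil\epsilon Q^k\rceil\le N_1$ for $k<m$, put $n_m=N_1$, and define
\begin{align*}
S_k=\frac{Q^{2(m-k)}}{n_k\rho_k}\sum_{i\le n_k}z_i.
\end{align*}

Fix $k$. Let $\zeta_i=Q^{2(m-k)}z_i$ if $z_i$ has class at most $k$, and $\zeta_i=0$ otherwise. Let $\tilde S=(n_k\rho_k)^{-1}\sum_{i\le n_k}\zeta_i$. Then $\Prob(S_k\ne\tilde S)\le n_k\sum_{k'>k}\rho_{k'}\le4\epsilon$. Since $\rho_{k'}=Q^{k-k'}\rho_k$,
\begin{align*}
\E\zeta_1=\rho_k\sum_{k'\le k}Q^{k'-k}H_{k'},\qquad \E\|\zeta_1\|^2\le\rho_k\sum_{k'\le k}Q^{3(k'-k)}\le2\rho_k.
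\end{align*}
Hence $\|\E\tilde S-H_k\|\le2/Q$. For $k=m$ the variance of $\tilde S$ is zero. For $k<m$ it is at most the variance under sampling with replacement, and so at most $2/(n_k\rho_k)\le4/(\epsilon Q)$. Thus $\E\|\tilde S-H_k\|^2\le8/(\epsilon Q)\le8\epsilon/\Lambda^2$. This contributes $8\epsilon$ to the error, and the event $S_k\ne\tilde S$ contributes at most $16\epsilon$.
\end{proof}

If i.i.d.\ neurons are wanted, we may sample from the same list with replacement and take $N_1=n_m=\lceil\epsilon Q^m\rceil$. The same estimates apply.

\subsubsection{Randomly Permuted Sums}

We next show that no choice of weights reads more features. Let $\pi$ be a uniform permutation of $\{1,\dots,N\}$. We use three published results.

\begin{thm}[Carlen, Lieb and Loss {\cite[Theorem 1.1]{CLL}}]\label{cll}
For nonnegative functions $f_1,\dots,f_N$ on $\{1,\dots,N\}$, we have $\E\prod_jf_j(\pi(j))\le\prod_j\big(\frac1N\sum_if_j(i)^2\big)^{1/2}$.
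\end{thm}

\begin{thm}[Lata{\l}a et al.\ \cite{LMOT}; see {\cite[Corollary 2.4]{RV}}]\label{ball}
If $\zeta$ is a vector of independent uniform signs and $A$ is a matrix of operator norm at most $1$, then $\Prob(|A\zeta-y|<\frac12\|A\|_{\rm HS})\le2\exp(-c\|A\|_{\rm HS}^2)$ for every $y$.
\end{thm}

\begin{thm}[Deshpande, Rademacher, Vempala and Wang \cite{DRVW}]\label{columns}
Let $Y$ be a matrix, let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $YY^T$, and let $\ell\ge1$. There are at most $\ell$ columns of $Y$ such that the squared distances of all columns from their span add up to at most $(\ell+1)\sum_{i>\ell}\mu_i$.
\end{thm}

Given $v_1,\dots,v_N\in\R^d$ and $w\in\R^N$, put
\begin{align*}
X_w=\sum_{j=1}^Nw_jv_{\pi(j)}.
\end{align*}
We write $\spn v_I$ for the span of $\{v_i:i\in I\}$, and $|v|_F=\dist(v,F)$ for a subspace $F$. Littlewood--Offord theory for permutations (\cite{DNPTV}, \cite{BBDV}, \cite{HPZ}) studies how strongly a sum of this kind can concentrate. We need to know \emph{where} it can concentrate as $w$ varies.

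\begin{thm}\label{inverse}
Let $Q\ge2$ and $m\ge1$ be integers with $N\le Q^m$. Let $s\ge\max(1,\log N)$ and $\eta>0$. Suppose that $\xi_1,\dots,\xi_r\in\R^d$ and $w^1,\dots,w^r\in\R^N$ satisfy $\Prob(|X_{w^k}-\xi_k|\le\eta)\ge e^{-s}$ for all $k$. Then there are a subspace $E$ with $\dim E\le m$ and a set $I$ with $|I|\le Crs^2$ such that
\begin{align*}
\dist(\xi_k,E+\spn v_I)\le C\eta s^3\sqrt Q\qquad\text{for all }k.
\end{align*}
\end{thm}

\begin{proof}
The case $N=1$ is trivial, and by scaling we may take $\eta=1$. We first treat a single weight vector.

\begin{lemma}\label{single}
Suppose $\Prob(|X_w-\xi|\le1)\ge e^{-s}$. Let $w_*$ be a median of the entries of $w$, and let $t_j=w_j-w_*$. There is a subspace $F$, spanned by at most $Cs$ of the $v_i$, such that
\begin{align}\label{clip}
\frac1N\sum_{i,j}\min(1,t_j^2|v_i|_F^2)\le Cs^2.
\end{align}
\end{lemma}

\begin{proof}
Reordering $w$ does not change the law of $X_w$, so assume $w_1\ge\dots\ge w_N$. For $j\in J=\{1,\dots,\lfloor N/2\rfloor\}$, put $j'=N+1-j$ and $\tau_j=w_j-w_{j'}$. Then $\tau_j\ge\max(|t_j|,|t_{j'}|)$, and the unpaired index, if there is one, has $t_j=0$.

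Let $Y$ have columns $y_j=\tau_j(v_{\pi(j)}-v_{\pi(j')})$, $j\in J$. Swapping each pair $\pi(j),\pi(j')$ independently with probability $1/2$ preserves the law of $\pi$. So $2X_w$ has the law of $b(\pi)+Y\zeta$, where $b(\pi)$ is a vector and the signs $\zeta$ are independent of $\pi$. For a set of $\pi$ of probability at least $e^{-s}/2$, the vector $Y\zeta$ therefore lies in some ball of radius $2$ with conditional probability at least $e^{-s}/2$.

Fix such a $\pi$ and put $A=(\Id+YY^T)^{-1/2}Y$. Both $A$ and $(\Id+YY^T)^{-1/2}$ are contractions. Either $\|A\|_{\rm HS}\le4$ or Theorem \ref{ball} applies to a ball of radius $2$. In both cases
\begin{align*}
\sum_i\frac{\mu_i}{1+\mu_i}=\|A\|_{\rm HS}^2\le\frac\ell2
\end{align*}
for a deterministic integer $\ell\le Cs$. At most $\ell$ of the $\mu_i$ exceed $1$, so $\sum_{i>\ell}\mu_i\le\ell$. By Theorem \ref{columns}, $\sum_j|y_j|_F^2\le\ell(\ell+1)$ for some $F$ spanned by at most $2\ell$ of the $v_i$. There are at most $(N+1)^{2\ell}\le e^{Cs^2}$ such subspaces. One deterministic $F$ therefore satisfies
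\begin{align}\label{laplace}
\E\exp\Big(-\sum_{j\in J}\kappa_j(\pi(j),\pi(j'))\Big)\ge e^{-Cs^2},\qquad\kappa_j(i,i')=\min(1,\tau_j^2|v_i-v_{i'}|_F^2).
\end{align}

Given $\pi(J)=H$, the restrictions of $\pi$ to $J$ and $J^c$ are independent uniform bijections. Apply Theorem \ref{cll} on $J^c$ and then on $J$. Since $e^{-2\kappa}\le1-\kappa/2$ on $[0,1]$, the conditional expectation in (\ref{laplace}) is at most
\begin{align*}
\prod_{j\in J}\Big(\avg_{H\times H^c}e^{-2\kappa_j}\Big)^{1/2}\le\exp\Big(-\frac14\avg_{H\times H^c}\sum_j\kappa_j\Big).
\end{align*}
So for some $H$, the average of $\sum_j\kappa_j$ over $H\times H^c$ is at most $Cs^2$. Choose $i_0\in H$ and $i_1\in H^c$ so that the averages over $\{i_0\}\times H^c$ and $H\times\{i_1\}$ obey the same bound. After adding $v_{i_0}$ and $v_{i_1}$ to $F$, the average of $\sum_{j\in J}\min(1,\tau_j^2|v_i|_F^2)$ is at most $Cs^2$ both over $i\in H^c$ and over $i\in H$. This gives (\ref{clip}).
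\end{proof}

Apply Lemma \ref{single} to each $w^k$, and let $F$ be the sum of the $r$ subspaces. Let $\bar v_i$ be the projection of $v_i$ onto $F^\perp$, and relabel so that $|\bar v_1|\ge\dots\ge|\bar v_N|$. Define
\begin{align*}
\Sigma(a)=\sum_{a<i\le N}\bar v_i,\qquad E=\spn\big(\{\Sigma(0)\}\cup\{\Sigma(Q^l):1\le l<m\}\big).
\end{align*}
This subspace has dimension at most $m$ and is the same for all $k$.

Fix $k$, and write $w=w^k$ and $\xi=\xi_k$. Let $T=Cs^2$ be the bound in (\ref{clip}), and let $a_j$ count the $i$ with $|t_j||\bar v_i|>1$. Then
\begin{align}\label{budget}
\sum_ja_j\le NT,\qquad\sum_j\sum_{i>a_j}t_j^2|\bar v_i|^2\le NT.
\end{align}
We separate the large terms from the rest by setting
\begin{align*}
O(\pi)=\{\pi(j):\pi(j)\le a_j\},\qquad Z=\sum_jt_j\bar v_{\pi(j)}\mathbf 1\{\pi(j)>a_j\}.
\end{align*}
For a set $O$, let $G_O=E+F+\spn v_O$. As $X_w=w_*\sum_iv_i+\sum_jt_jv_{\pi(j)}$, we have $X_w-Z\in G_{O(\pi)}$.

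The mean of $Z$ is $\frac1N\sum_jt_j\Sigma(a_j)$. Round $a_j$ up to the nearest element $b_j$ of $\{0,N\}\cup\{Q^l:1\le l<m\}$. Then $\Sigma(b_j)\in E$, and $b_j\le Qa_j$ because $N\le Q^m$. By Cauchy--Schwarz and (\ref{budget}),
\begin{align}\label{mean}
\dist(\E Z,E)\le\frac1N\sum_j\sum_{a_j<i\le b_j}|t_j||\bar v_i|\le\frac1N\sqrt{QNT}\sqrt{NT}=T\sqrt Q.
\end{align}

For the fluctuations we use Theorem \ref{cll} twice more. First, $\E e^{|O(\pi)|/2}\le\prod_j(1+2a_j/N)^{1/2}\le e^T$. Hence
\begin{align*}
\Prob(|O(\pi)|>L)\le e^{-s-1}\qquad\text{for }L=2(T+s+1).
\end{align*}
Second, for $|\nu|\le1$ we have $\langle\nu,Z-\E Z\rangle=\sum_j\beta_j(\pi(j))$, where the $\beta_j$ are centered, $|\beta_j|\le2$ and $\sum_j\E\beta_j^2\le T$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E\exp(\langle\nu,Z-\E Z\rangle/4)\le e^T$.

For each of the at most $e^{2Ls}$ sets $O$ with $|O|\le L$, choose $\nu_O\perp G_O$ with $|\nu_O|\le1$ and $\langle\nu_O,\xi\rangle=\dist(\xi,G_O)$. Outside an event of probability $e^{-s-1}$, all these vectors satisfy
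\begin{align}\label{fluct}
\langle\nu_O,Z-\E Z\rangle\le4(T+2Ls+s+1)\le Cs^3.
\end{align}
Because $2e^{-s-1}<e^{-s}$, some $\pi$ satisfies (\ref{fluct}), $|O(\pi)|\le L$ and $|X_w-\xi|\le1$ at once. For $O=O(\pi)$, (\ref{mean}) gives
\begin{align*}
\dist(\xi,G_O)\le1+\langle\nu_O,X_w\rangle=1+\langle\nu_O,Z\rangle\le1+T\sqrt Q+Cs^3.
\end{align*}
Finally, let $I$ consist of the indices spanning $F$ and of the $r$ sets $O$ obtained in this way.
\end{proof}

\subsection{Approximation Properties}

We now return to the target (\ref{target}). The first lower bound concerns networks whose second-layer units are bounded, as they are in \cite[Assumption 2]{LWF}.

\begin{assump}\label{poly}
Each $p_i$ is a polynomial of degree at most $D$, and each $g_j$ is a Borel function with $|g_j|\le M$. Here $D\ge2$ and $M\ge1$.
\end{assump}

\begin{thm}\label{main}
Let $C_0$ be a sufficiently large absolute constant. Let $1\le m\le K$, $0<\epsilon<1$ and $P=(2dDM/\epsilon)^{C_0}$. Suppose that $\lambda\ge2P$ and $n\ge C_0K^4\log^3\lambda$.

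(a) Every network satisfying Assumptions \ref{indep} and \ref{poly} with $N_1\le(\lambda/P)^{2m}$ has $\Risk\ge1-m/K-\epsilon$.

(b) Some network satisfying these assumptions has $N_1\le2n(\lambda P)^{2(m-1)}$, $N_2=m$ and $\Risk\le1-m/K+\epsilon$.
\end{thm}

\begin{proof}
Write $N=N_1$. We will show that a unit $g(S)$ can correlate with $\cos(\lambda h_k)$ only where $\nabla S$ is almost parallel to $\xi_k$. The first two lemmas limit the number of $k$ for which this is likely at a given point.

\begin{lemma}\label{generic}
There is an absolute constant $C_1$ with the following property. Fix $u_1,\dots,u_N$. Let $s\ge\max(1,\log N)$, $n\ge C_1Ks^3$, $N\le Q^m$ for an integer $Q\ge2$, and $0<\eta\le1/(n\sqrt Q)$. There is a set $\mathcal G$ with $\gamma(\mathcal G^c)\le e^{-n/8}$ such that, for $x\in\mathcal G$:

(i) $1\le|\xi_k(x)|\le2\sqrt n$ for all $k$;

(ii) for any $v_i\in\R u_i$, at most $m$ indices $k$ admit a $w$ with $\Prob(|X_w-\xi_k(x)|\le\eta)\ge e^{-s}$.
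\end{lemma}

\begin{proof}
Let $L=CKs^2\le n/2$ bound $|I|$ in Theorem \ref{inverse} for $r\le K$. For $|I|\le L$, let $\mathcal V_{I,k}$ be the space of vectors supported on block $k$ and orthogonal to all $u_i$, $i\in I$. Its dimension is at least $n/2$. Let $\mathcal G$ be the set of $x$ whose projection onto every $\mathcal V_{I,k}$ has length at least $\sqrt n/4$, and whose blocks have length at most $2\sqrt n$. Then (i) holds. The bounds $\Prob(\chi^2_r\le r/8)\le e^{-r/2}$ and $\Prob(\chi_r^2\ge4r)\le e^{-r/2}$ give, for large $C_1$,
\begin{align*}
\gamma(\mathcal G^c)\le Ke^{2Ls-n/4}+Ke^{-n/2}\le e^{-n/8}.
\end{align*}

Suppose that $m+1$ indices admit such a $w$. By Theorem \ref{inverse}, the corresponding $\xi_k(x)$ lie within distance $1$ of some $E+\spn u_I$ with $\dim E\le m$ and $|I|\le L$. For these indices, let $e_k$ be the normalized projection of $x$ onto $\mathcal V_{I,k}$. The $m+1$ vectors $e_k$ are orthonormal, so some unit vector $\nu=\sum_kc_ke_k$ is orthogonal to $E$. It is also orthogonal to $\spn u_I$. For a $k$ with $|c_k|\ge K^{-1/2}$ we obtain $1\ge|\langle\nu,\xi_k(x)\rangle|\ge\frac14\sqrt{n/K}$, which is false for $C_1>16$.
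\end{proof}

The next lemma replaces closeness to $\xi$ by closeness in direction, with no bound on the weights. Its proof uses a crude form of Goemans's bound on geometric sequences of subset sums (see \cite{Rad}).

\begin{lemma}\label{direction}
If $1\le|\xi|\le2\sqrt n$ and $0<\eta\le1$, then for every $w$,
\begin{align*}
\Prob\big(\dist(\xi,\R X_w)\le\eta/2\big)\le\frac{CN^6\sqrt n}\eta\,\sup_{w'}\Prob(|X_{w'}-\xi|\le\eta).
\end{align*}
\end{lemma}

\begin{proof}
The number $\alpha(\pi)=\langle\xi,X_w\rangle$ is a linear function of the permutation matrix, viewed as a $0/1$ vector of length $q=N^2$. By Cramer's rule, any $q+1$ such vectors satisfy a nontrivial integer relation with coefficients bounded by $q!$. There are therefore no $\pi_0,\dots,\pi_q$ with $\alpha(\pi_0)\ne0$ and $|\alpha(\pi_l)|>(q+1)!\,|\alpha(\pi_{l-1})|$ for all $l\ge1$, since the last nonzero term of the relation would outweigh the others. It follows that $q$ intervals of length $\log((q+1)!)\le Cq^2$ cover all finite values of $\log|\alpha|$.

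If $|tX_w-\xi|\le\eta/2$, then $\frac12|\xi|^2\le t\alpha\le\frac32|\xi|^2$ and $|tX_w|\le3\sqrt n$. So $\log|t|$ lies in one of $q$ deterministic intervals of length $Cq^2$. A deterministic set of $Cq^3\sqrt n/\eta$ numbers then contains a $t'$ with $|t'/t-1|\le\eta/(3\sqrt n)$, and $|X_{t'w}-\xi|\le\eta$. A union bound over $t'$ finishes the proof.
\end{proof}

Say that a bounded measurable function has \emph{line variation} at most $V$ if, on every line parallel to a coordinate axis, it agrees almost everywhere with an absolutely continuous function of total variation at most $V$. By Fubini's theorem, this property is preserved under averages of uniformly bounded functions. For a polynomial $S$ and a fixed $\kappa>0$, define
\begin{align*}
\omega_k[S](x)=\frac{\kappa^2}{\kappa^2+\dist(\xi_k(x),\R\nabla S(x))^2}.
\end{align*}

\begin{lemma}\label{parts}
Let $\deg S\le D$. Then $\omega_k[S]$ has line variation at most $CD$. If $\chi:\R^d\to[0,1]$ has line variation at most $V$, where $V\ge D$, and $g$ is Borel with $|g|\le M$, then
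\begin{align*}
\Big|\int\chi\,g(S)e^{\mathrm i\lambda h_k}d\gamma\Big|\le M\int\chi\,\omega_k[S]\,d\gamma+\frac{CMdV}{\lambda\kappa}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\xi^\perp$ be the component of $\xi_k$ orthogonal to $\nabla S$, and put $A=\xi^\perp/(\kappa^2+|\xi^\perp|^2)$. Then
\begin{align*}
|A|\le1/\kappa,\qquad\langle A,\nabla S\rangle=0,\qquad\langle A,\xi_k\rangle=1-\omega_k[S].
\end{align*}
On any line, $\omega_k[S]$ and the coordinates $A_a$ agree, off a finite set, with bounded rational functions of degree $O(D)$. Such functions are smooth and have $O(D)$ monotone pieces. This proves the first claim and shows that $\chi A_a$ has line variation at most $CV/\kappa$.

By approximation in $L^1$ of the law of $S$, we may assume that $g$ is smooth with compact support. The function $G=g(S)e^{\mathrm i\lambda h_k}$ satisfies $\langle A,\nabla G\rangle=\mathrm i\lambda(1-\omega_k[S])G$. Gaussian integration by parts in each coordinate gives
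\begin{align*}
\lambda\Big|\int\chi(1-\omega_k[S])G\,d\gamma\Big|\le M\sum_{a=1}^d\int\big(|x_a\chi A_a|+|\partial_a(\chi A_a)|\big)d\gamma\le\frac{CMdV}\kappa.
\end{align*}
The remaining term $\int\chi\,\omega_k[S]G\,d\gamma$ is bounded using $|G|\le M$.
\end{proof}

\begin{lemma}\label{test}
Let $\chi_1,\dots,\chi_K:\R^d\to[0,1]$ have line variation at most $V$, where $V\ge1$. Put $\psi=\frac1K\sum_k\chi_k\cos(\lambda h_k)$. Then
\begin{align}\label{orth}
2K\|\psi\|^2=\frac1K\sum_k\|\chi_k\|^2+O(KV\lambda^{-1/2}),
\end{align}
and every $\hat y\in L^2(\gamma)$ satisfies
\begin{align}\label{dual}
2K\|f-\hat y\|^2\ge1-\frac1K\sum_k\|1-\chi_k\|^2-4K|\langle\hat y,\psi\rangle|-CKV\lambda^{-1/2}.
\end{align}
\end{lemma}

\begin{proof}
Expand the square and use $2\cos^2t=1+\cos2t$. Apart from the main term, we obtain $K^2$ integrals with coefficients $O(1/K)$. Their integrands are $\chi_k^2\cos(2\lambda h_k)$ and $\chi_k\chi_l\cos(\lambda h_k)\cos(\lambda h_l)$, $k\ne l$. Integrate first over one coordinate of block $k$. The Fresnel bound $|\int_a^be^{\mathrm i\mu t^2/2}dt|\le C\mu^{-1/2}$ and an integration by parts show that each integral is $O(V\lambda^{-1/2})$. This proves (\ref{orth}). Next,
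\begin{align*}
\|f-\hat y\|^2\ge2\langle f-\hat y,\psi\rangle-\|\psi\|^2=\|f\|^2-\|f-\psi\|^2-2\langle\hat y,\psi\rangle.
\end{align*}
Applying (\ref{orth}) to $f$ and to $f-\psi$ gives (\ref{dual}).
\end{proof}

We now prove (a). Choose a large absolute constant $C_2$, and then $C_0$ large in terms of $C_1$ and $C_2$. Set
\begin{align*}
\delta=\frac\epsilon{C_2KM},\qquad\kappa=\frac{dD}{\lambda\delta^2},\qquad\eta=\frac{2\kappa}\delta,\qquad Q=\lceil(\lambda/P)^2\rceil,\qquad s=C_2K\log\lambda.
\end{align*}
The hypotheses of Lemma \ref{generic} hold, since $N\le Q^m$, $\log N\le2K\log\lambda$, and $\eta n\sqrt Q\le4ndD/(\delta^3P)\le1$.

Let $\rho$ be the average of the laws of $W_1,\dots,W_{N_2}$. For each value of the first layer $\theta$, define
\begin{align*}
\phi_k(x)=\int\E_\pi\,\omega_k\Big[\sum_iw_iz_{\pi(i)}\Big](x)\,\rho(dw),\qquad\chi_k=\frac\delta{\delta+\phi_k}.
\end{align*}
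These functions do not depend on the order of the neurons. By Lemma \ref{parts}, $\chi_k$ has line variation at most $V=CD/\delta$. Assumption \ref{indep} gives
\begin{align}\label{useindep}
\frac1{N_2}\sum_j\E\int\chi_k\,\omega_k[S_j]\,d\gamma=\E\int\chi_k\phi_k\,d\gamma\le\delta.
\end{align}
Lemma \ref{parts} holds for every realization of $g_j$, so
\begin{align}\label{corr}
\E|\langle\hat y,\psi\rangle|\le M\delta+\frac{CMdD}{\lambda\kappa\delta}\le CM\delta.
\end{align}

Next fix $\theta$ and $x\in\mathcal G$, and take $v_i=\nabla z_i(x)\in\R u_i$. The gradient of $\sum_iw_iz_{\pi(i)}$ at $x$ is $X_w$. Also, $\omega_k\le\delta^2$ unless $\dist(\xi_k(x),\R X_w)\le\eta/2$. By Lemmas \ref{generic} and \ref{direction}, all but at most $m$ indices $k$ satisfy
\begin{align*}
\phi_k(x)\le\delta^2+CN^6\sqrt n\,\eta^{-1}e^{-s}\le2\delta^2.
\end{align*}
In the last step we used $N^6\le\lambda^{12K}$, $\eta^{-1}\le\lambda$, $C\sqrt n\le\lambda\delta^2$ and $C_2\ge14$. For these indices $1-\chi_k(x)\le2\delta$. Hence, for every $\theta$,
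\begin{align}\label{count}
\frac1K\sum_k\|1-\chi_k\|^2\le\frac mK+4\delta^2+e^{-n/8}.
\end{align}
Substituting (\ref{corr}) and (\ref{count}) in (\ref{dual}), we get
\begin{align*}
\Risk\ge1-\frac mK-4\delta^2-e^{-n/8}-CKM\delta-\frac{CKD}{\delta\sqrt\lambda}.
\end{align*}
Each of the last four terms is at most $\epsilon/4$ in size, which proves (a).

For (b), apply Proposition \ref{upper} with $z_{kl}=(x_l^{(k)})^2/2$, $g_k(t)=\cos(\lambda nt)$, $\Lambda=\lambda n$, and accuracy $\epsilon'=c\epsilon^2/K$. Its parameter $Q$ is at most $(\lambda P)^2$. Take $\hat y=\frac1K\sum_{k\le m}g_k(S_k)$, which is an average of $m$ units bounded by $1$. By (\ref{orth}) and the triangle inequality,
\begin{align*}
\sqrt\Risk\le\big(1-m/K+CK\lambda^{-1/2}\big)^{1/2}+(48K\epsilon')^{1/2}.
\end{align*}
This gives (b) when $c$ is small.
\end{proof}

The factor $P$ grows with $M$, so Theorem \ref{main} leaves open whether very large output weights could make up for independence. For a quadratic first layer they cannot. We replace Assumption \ref{poly} by the following one, in which $B$ may be exponentially large.

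\begin{assump}\label{quad}
Each $p_i$ is a polynomial of degree at most $2$. For some $B\ge1$, almost surely each $g_j$ is $B$-Lipschitz, $|g_j(0)|\le B$ and $\|S_j\|\le B$.
\end{assump}

\begin{thm}\label{mainquad}
Let $C_0$ be a sufficiently large absolute constant. Let $1\le m\le K$, $0<\epsilon<1$ and $P=(2d/\epsilon)^{C_0}$. Suppose that $\lambda\ge2P$ and $n\ge C_0K^4\log^3(B\lambda)$. Every network satisfying Assumptions \ref{indep} and \ref{quad} with $N_1\le(\lambda/P)^{2m}$ has $\Risk\ge1-m/K-\epsilon$.
\end{thm}

\begin{proof}
Put $s_0=8\log(B\lambda)$, $s=Ks_0+2$, $\eta=\sqrt{2s}/\lambda$ and $Q=\lceil(\lambda/P)^2\rceil$. These values satisfy the hypotheses of Lemma \ref{generic}. Let $\Delta_k=\Delta_k(w,\pi)$ be the constant Hessian of $\sum_iw_iz_{\pi(i)}-\lambda h_k$. Given $\theta$, set $\chi_k=1$ if
\begin{align*}
\sup_w\E_\pi\det(\Id+\Delta_k^2)^{-1/2}\le e^{-s_0},
\end{align*}
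and $\chi_k=0$ otherwise. Now $\chi_k$ depends neither on $x$ nor on the order of the neurons.

We claim that at most $m$ of the $\chi_k$ vanish. Otherwise take $m+1$ such indices, each with a violating $w^k$ and its own independent permutation. Positive semidefinite matrices satisfy $\det(\Id+H+H')\le\det(\Id+H)\det(\Id+H')$. With products and sums over these indices, we thus have
\begin{align*}
\int\prod_k\E_\pi e^{-|\Delta_kx|^2/2}\,\gamma(dx)=\E\det\Big(\Id+\sum_k\Delta_k^2\Big)^{-1/2}\ge e^{-Ks_0}.
\end{align*}
Since $\gamma(\mathcal G^c)\le e^{-Ks_0}/2$, the integrand is at least $e^{-Ks_0}/2\ge2e^{-s}$ at some $x\in\mathcal G$. So is each of its factors, and hence $\Prob(|\Delta_kx|\le\sqrt{2s})\ge e^{-s}$. But $\Delta_kx=X_{w^k}-\lambda\xi_k(x)$ for the vectors $v_i=(\nabla^2z_i)x\in\R u_i$. After division by $\lambda$, this contradicts Lemma \ref{generic}.

Write $J_k(S)=\int e^{\mathrm i(S-\lambda h_k)}d\gamma$. If a quadratic $\Phi$ has Hessian $\Delta$, diagonalizing the Gaussian integral gives $|\int e^{\mathrm i\Phi}d\gamma|^2\le\det(\Id+\Delta^2)^{-1/2}$. Assumption \ref{indep} therefore yields
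\begin{align}\label{fourier}
\E\big[\chi_k|J_k(tS_j)|^2\big]\le e^{-s_0}\qquad\text{for every fixed }t\in\R.
\end{align}

Put $A=B^3\lambda$. Let $\tilde g_j$ equal $g_j$ on $[-A,A]$, extended by reflection to a $B$-Lipschitz function of period $4A$. Then $|g_j(t)-\tilde g_j(t)|\le2B(|t|-A)_+\le Bt^2/A$, so replacing $g_j(S_j)$ by $\tilde g_j(S_j)$ costs at most $1/\lambda$ in $L^1(\gamma)$. The Fourier series $\tilde g_j(t)=\sum_{r\in\mathbb Z}c_re^{\mathrm it_rt}$ has deterministic frequencies $t_r$, and $\sum_r(1+r^2)|c_r|^2\le CA^2B^2$ by Parseval's identity. Cauchy--Schwarz and (\ref{fourier}) now give
\begin{align*}
\E\big[\chi_k|\langle g_j(S_j),\cos(\lambda h_k)\rangle|\big]\le\frac1\lambda+CAB\Big(\sum_r\frac{\E[\chi_k|J_k(t_rS_j)|^2]}{1+r^2}\Big)^{1/2}\le\frac C\lambda.
\end{align*}
By (\ref{dual}) with $V=1$, we conclude that $\Risk\ge1-m/K-CK\lambda^{-1/2}\ge1-m/K-\epsilon$.
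\end{proof}

\section{Consequences}

\subsection{Width and Risk}

We first record the staircase announced in the introduction.

\begin{cor}\label{corstair}
Fix $K$, $D$, $M$ and $\alpha\in(0,2K)\setminus2\mathbb Z$. Let $n\to\infty$ with $\log\lambda/\log n\to\infty$ and $\log^3\lambda=o(n)$. The infimum of $\Risk$ over networks satisfying Assumptions \ref{indep} and \ref{poly} with $N_1\le\lambda^\alpha$ converges to $1-\lceil\alpha/2\rceil/K$.
\end{cor}

\begin{proof}
For fixed $\epsilon$, both $P$ and $n$ are $\lambda^{o(1)}$. Both parts of Theorem \ref{main} thus apply with $m=\lceil\alpha/2\rceil$.
\end{proof}

When $K$ grows, a polynomial frequency already gives an exponential separation.

\begin{cor}\label{corexp}
Let $K$ be large and even, $n=K^8$ and $\lambda=(8d)^{2C_0}$. Consider networks with square activation in the first hidden layer and ReLU in the second. Some such network, with widths and parameters polynomial in $d$, has $\Risk\le1/d$. Under Assumption \ref{indep}, every such network with widths and parameters bounded by $d^{\,d^{1/9}}$ has $\Risk\ge1/4$.
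\end{cor}

\begin{proof}
For the first claim, compute each $h_k$ exactly. Interpolate $\cos(\lambda t)$ linearly on $[0,2n]$ with mesh at most $1/(\lambda d^2)$, and extend by constants. The event $h_k>2n$ has probability at most $e^{-n/2}$. For the second claim, note that $d^{1/9}=K$, so Assumption \ref{quad} holds with $B=d^{CK}$. Apply Theorem \ref{mainquad} with $\epsilon=1/4$ and $m=K/2$. Here $\lambda=P^2$, $K^4\log^3(B\lambda)=o(n)$ and $(\lambda/P)^{2m}\ge d^K$.
\end{proof}

In \cite[Proposition 3.1]{LWF}, the rate $O(1/N_2)$ is obtained with a second-layer distribution chosen for a given first layer. The next corollary shows that it has no counterpart in $N_1$ for independent layers, where the worst-case risk has order $\log\Lambda/\log N_1$. Let $\mathcal F_{n,\Lambda}$ be the class of finite averages of units $g(H)$, with $g$ and $H$ as in Proposition \ref{upper} and first-layer activations of degree at most $D$.

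\begin{cor}\label{corrate}
Consider networks satisfying Assumptions \ref{indep} and \ref{poly}, with $D$ and $M$ fixed, and let $m\ge2$.

(a) If $n,m\le\Lambda$, every $f\in\mathcal F_{n,\Lambda}$ admits a network with $N_1\le\Lambda^{5m}$ and $\E\|f-\hat y\|^2\le50/m$.

(b) For all large $n$ there are $\Lambda=n^{O(1)}$ and $f\in\mathcal F_{n,\Lambda}$ such that $N_1\le\Lambda^m$ implies $\E\|f-\hat y\|^2\ge1/(16m)$.
\end{cor}

\begin{proof}
For (a), an average of $m$ randomly sampled units of $f$ has expected squared error at most $1/m$ (Maurey's argument \cite{Pis}). Fix a sample attaining this bound, and apply Proposition \ref{upper} with $\epsilon=1/m$. The risk is at most $2/m+48/m$, and $Q\le\Lambda^5$. For (b), use Theorem \ref{main}(a) with $K=2m$, $\epsilon=1/4$, $\lambda=P^4$ and $\Lambda=\lambda n\le(\lambda/P)^2$.
\end{proof}

\subsection{Networks Trained by SGD}

The lower bound is stable under approximate independence. Let $\tau$ be the average over $j$ of the total variation distance between the law of $(\theta,W_j)$ and the product of its marginals.

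\begin{cor}\label{corsgd}
In Theorem \ref{main}(a), replace Assumption \ref{indep} by exchangeability alone. Then
\begin{align*}
\Risk\ge1-m/K-\epsilon-4KM\tau.
\end{align*}
\end{cor}

\begin{proof}
Independence was used only in (\ref{useindep}). Each integral there is a function of $(\theta,W_j)$ with values in $[0,1]$, so the bound $\delta$ becomes $\delta+\tau$. This adds $M\tau$ to (\ref{corr}).
\end{proof}

For such networks trained by SGD from an i.i.d.\ initialization, this applies at any training time and with any step sizes. If the risk falls below the staircase by a fixed amount, with $K$ and $M$ fixed, the layers stay a fixed distance from independence as the dimension and the widths grow.

\subsection{Other Activation Functions}

Polynomial approximation carries the lower bound over to first-layer activations such as $\tanh$, the logistic function and the sine.

\begin{cor}\label{cortanh}
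Let $\sigma$ be bounded and analytic in a strip around $\R$, and let $z_i=a_i\sigma(\langle u_i,x\rangle+b_i)$. Suppose Assumption \ref{indep} holds for the neurons $(a_i,b_i,u_i)$, and $|g_j|\le M$. For some $U\ge1$, suppose that $|u_i|\le U$, and that $|a_i|$, $|W_{ji}|$ and the Lipschitz constants of the $g_j$ are at most $e^U$. Let the parameters be as in Theorem \ref{main} with $D=\lceil C_\sigma d^2U^2\rceil$, where $C_\sigma$ depends only on $\sigma$. Then $N_1\le(\lambda/P)^{2m}$ implies $\Risk\ge1-m/K-2\epsilon$.
\end{cor}

\begin{proof}
Put $\ell=2U\sqrt d$. Replace $\sigma(\cdot+b_i)$ by its Chebyshev expansion on $[-\ell,\ell]$, truncated at degree $D$. The new network satisfies Assumptions \ref{indep} and \ref{poly}. By Bernstein's estimate \cite[Theorem 8.2]{Tre}, the truncation error is at most $C'_\sigma\ell e^{-c_\sigma D/\ell}\le e^{-2d-3U}$. As $N_1\le\lambda^{2K}\le e^d$, the output changes by at most $e^{-d}$ on $\{|x|\le2\sqrt d\}$. The complement has measure at most $e^{-d/2}$. So $\Risk$ changes by at most $CKM^2e^{-d/4}\le CKM^2/\lambda\le\epsilon$.
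\end{proof}

Some regularity of the first layer is necessary in Theorem \ref{main}(a). For an integer $\Gamma$, take the $d$ step-function neurons $\Gamma^{k-1}\lfloor\Gamma\lambda(x^{(k)}_l)^2/(4\pi)\rfloor$ in random order, and let $S$ be their sum. In $2\pi S/\Gamma^k$, the blocks after the $k$th contribute multiples of $2\pi$. As $\Gamma\to\infty$, the contribution of block $k$ tends to $\lambda h_k$, and that of the earlier blocks tends to $0$. Thus $\cos(2\pi S/\Gamma^k)\to\cos(\lambda h_k)$ for every $k$, and $\Risk\to0$ with independent layers of width $d$.

Our lower bounds do not cover a ReLU first layer, and we have proved sharpness of the exponent only for polynomial first layers. The results also concern independence of $W_j$ from the whole first layer. They do not rule out weaker properties, such as tail independence of two individual weights.

\end{document}
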